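# Upscaled Vector Approximate Message Passing for Any Spectrum and Any Number of Conjugate Gradient Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector Approximate Message Passing (VAMP) scales to large problems when its LMMSE step is replaced by warm-started Conjugate Gradient (CG) iterations. The known Onsager corrections and State Evolution (SE) for this scheme assume a fixed number of CG iterations and a limiting singular spectrum. They also require spectral moments or the inverse of an error covariance matrix. We remove these requirements. We prove an SE that holds for arbitrary singular values and an arbitrary, possibly discontinuous, inner solver, and that reduces the correction to a projection and one scalar. For CG we give an estimator of this scalar that is consistent after any number of iterations, and we show that the earlier estimator can fail beyond order $\sqrt N$ iterations. The new estimator also defines a warm start. With it, the algorithm attains the accuracy of the VAMP fixed point using one CG iteration per outer-loop iteration and no spectral information. For a stable fixed point, accuracy $\varepsilon$ costs $O(\sqrt\kappa\log(1/\varepsilon))$ matrix-vector products, where $\kappa$ bounds the condition number of the LMMSE system.

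## I. Introduction

We study the recovery of a signal $x\in\mathbb R^N$ from the measurements

$$y=Ax+w,\tag{1}$$

where $A\in\mathbb R^{M\times N}$ is known, $w\sim\mathcal N(0,v_wI_M)$ and $M/N\to\delta\in(0,1)$. The matrix may be very ill-conditioned and too large to factorize.

Approximate Message Passing [2] handles (1) when $A$ has independent entries. Orthogonal AMP [3] and VAMP [4] extend it to right-orthogonally invariant matrices. Their errors follow a scalar *State Evolution (SE)* [4], [5], even for non-separable denoisers [6]. The price is one $M$-dimensional system of linear equations (SLE) per iteration.

Takeuchi and Wen [7] approximated the solution of this SLE by $i$ steps of *Conjugate Gradient (CG)*. Skuratovs and Davies [1] found a moment-free Onsager correction for that algorithm and introduced its warm-started version, WS-CG-VAMP. Using the long-memory framework of [8], they derived the correction and the SE of WS-CG-VAMP. These results hold for fixed $i$ and a compactly supported limiting spectrum. Implementing the warm-started correction takes either high-order spectral moments or the inverse of an error covariance matrix $\Psi_t$, which becomes ill-conditioned as the algorithm progresses.

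The same authors later showed that if a warm-started algorithm reaches a fixed point, then it is a fixed point of VAMP [9]. Convergence is an assumption there. Memory AMP [10] takes one gradient step per iteration, and optimal damping makes its SE converge [10]–[12], but it needs the extreme eigenvalues and the moments of $AA^T$, or estimates of them. Huang, Liu and Kurkoski [13] recently unified the two algorithms and reduced the cost of WS-CG-VAMP to $2i+1$ products per iteration. All of these analyses of inexact solvers expand the solver as a polynomial in $AA^T$ whose degree does not grow with $N$. We know of no proved convergence rate for either algorithm.

In this work we analyze the solver without expanding it. First, we prove an SE for every sequence of singular values and every measurable solver with bounded output (Theorem 1). The proof finds the exact conditional law of the noise given everything the solver has seen. The correction becomes a projection and a single scalar. The SE formula of [1] follows as a special case, as does a correction of its solver that avoids $\Psi_t^{-1}$ (Corollary 1).

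Second, we estimate this scalar for CG with an error bound that depends neither on the spectrum nor on the number of iterations (Theorem 2). Any data-dependent stopping rule is allowed. The estimator of [1] does not have this property (Proposition 1).

Third, we show that the auxiliary vector of the new estimator provides a warm start that preserves the accelerated rate of CG while the SLE changes (Theorem 3). We deduce convergence to the accuracy of VAMP for every $i\ge1$, with a square-root dependence on the condition number (Theorem 4). The denoiser need not be separable or Bayes-optimal.

### A. Notations

All objects are sequences indexed by $N$. For vectors of length $N$ or $M$ we set
$$\langle a,b\rangle=a^Tb/N,\qquad |a|^2=\langle a,a\rangle,\qquad |a|_Q^2=\langle a,Qa\rangle.$$
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{tr}Q=\operatorname{Tr}\{Q\}/N$. The orthogonal projectors onto a subspace $\mathcal S$ and its complement are $P_{\mathcal S}$ and $P_{\mathcal S}^\perp$. The letter $G$ denotes a standard Gaussian vector.

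A scalar or vector $a$ is *bounded* if $\limsup_N|a|<\infty$ almost surely. We write $a\approx b$ if $|a-b|\to0$ almost surely, and $a\lesssim b$ if $(a-b)_+\approx0$. A function $\varphi$ is *pseudo-Lipschitz* if $|\varphi(a)-\varphi(b)|\le L(1+|a|+|b|)|a-b|$ with $L$ independent of $N$.

The outer-loop index $t$ is fixed as $N\to\infty$. A statement about a line of an algorithm is asserted on the event that the line is executed.

## II. VAMP and its upscaled versions

### A. The Large System Limit model

VAMP alternates between two blocks. Block A receives an estimate $x_t=x+q_t$ with error variance $v_t$. It forms

$$z_t=y-Ax_t,\qquad W_t=v_wI+v_t\Phi,\qquad \mu_t^*=W_t^{-1}z_t,\tag{2}$$

where $\Phi=AA^T$, and returns an estimate $\xi_t=x+h_t$ with error variance $\tau_t$. Block B applies a denoiser $g_B(\xi_t,\tau_t)$ and subtracts $\hat\alpha_t\xi_t$, where $\hat\alpha_t$ estimates the normalized divergence of $g_B$. In [1], the quantities $x_t,\xi_t,v_t,\tau_t$ are called $x_{B\to A}^t,x_{A\to B}^t,v_{B\to A}^t,v_{A\to B}^t$.

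Define
$$\Gamma_N(v)=\operatorname{tr}\big[\Phi(v_wI+v\Phi)^{-1}\big],$$
$$\alpha_N(\tau)=\tau^{-1/2}\,\mathbb E\langle G,g_B(x+\sqrt\tau G,\tau)\rangle,\qquad \mathcal E_N(\tau)=\mathbb E|g_B(x+\sqrt\tau G,\tau)-x|^2.$$

**Assumption 1:** $A=BV^T$, where $V$ is a Haar orthogonal matrix independent of $w$, and $B$ is any deterministic $M\times N$ matrix.

**Assumption 2:** $M/N\to\delta\in(0,1)$. The signal is deterministic with $|x|^2\to v_x$. The values $v_x,v_w>0$ are known.

**Assumption 3:** For each compact $I\subset(0,\infty)$ there is an $L$, independent of $N$, such that for $\tau,\tau'\in I$ we have $|g_B(0,\tau)|\le L$ and
$$|g_B(a,\tau)-g_B(a',\tau')|\le L|a-a'|+L(1+|a|)|\tau-\tau'|.$$
The estimate $\hat\alpha_t$ is computed from the input of the denoiser and satisfies $\hat\alpha_t\approx\alpha_N(\tau_t)$.

Random $x$ and $B$ that are independent of $(V,w)$ are covered by conditioning. The singular values need not be bounded, normalized or convergent in distribution.

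Consistency of $\hat\alpha_t$ is the usual requirement on Block B. It is automatic when $\hat\alpha_t$ is the normalized divergence and this function is uniformly Lipschitz in $(a,\tau)$, because our induction establishes the Gaussian model of $h_t$ before it uses $\hat\alpha_t$.

When $\Gamma_N,\alpha_N,\mathcal E_N$ have limits $\Gamma,\alpha,\mathcal E$, the SE of VAMP [4]–[6] is $v_{t+1}=F(v_t)$, where $F=F_B\circ F_A$ and

$$F_A(v)=\frac1{\Gamma(v)}-v,\qquad F_B(\tau)=\frac{\mathcal E(\tau)-\alpha(\tau)^2\tau}{(1-\alpha(\tau))^2}.\tag{3}$$

### B. Known dynamics of CG-VAMP and WS-CG-VAMP

For an SLE $W\mu=z$, zero-initialized CG starts from $\mu^0=0$, $p^0=z$ and iterates

$$\mu^{j+1}=\mu^j+a^jp^j,\qquad p^{j+1}=r^{j+1}+b^jp^j,\qquad r^j=z-W\mu^j,\tag{4}$$

with $a^j=|r^j|^2/|p^j|_W^2$ and $b^j=|r^{j+1}|^2/|r^j|^2$. Its correction requires the unobserved product $\langle w,\mu^i\rangle$. For fixed $i$, [1, Theorem 1] estimates this product by $\nu^i$, where $\nu^0=0$, $\eta^0=\delta v_w$ and

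$$\nu^{j+1}=\nu^j+a^j\eta^j,\qquad \eta^{j+1}=v_w\big(\delta-\langle z,\mu^{j+1}\rangle\big)+b^j\eta^j.\tag{5}$$

The warm start of [1] continues (4) from one outer-loop iteration to the next. Its output has the form

$$\mu_t=\sum_{k\le t}Q_k\,(y-Ax^{(k)}),\tag{6}$$

where the $Q_k$ are polynomials in $\Phi$ and the $x^{(k)}$ are the messages from Block B. Let $\psi_{kl}=\langle x^{(k)}-x,x^{(l)}-x\rangle$ be the entries of $\Psi_t$. Up to a sign convention, [1, Theorem 4] gives the correction scalars $\gamma^{(k)}=\operatorname{tr}[\Phi Q_k]$ and the SE

$$\tau_t\approx\frac{\sum_{k,l}\big(\operatorname{tr}[\Phi Q_kQ_l(v_wI+\psi_{kl}\Phi)]-\gamma^{(k)}\gamma^{(l)}\psi_{kl}\big)}{\big(\sum_k\gamma^{(k)}\big)^2}.\tag{7}$$

Theorem 5 of [1] avoids the traces in the correction by inverting $\Psi_t$.

## III. State Evolution for an arbitrary solver

Algorithm 1 keeps the span $\mathcal X_t$ of the accepted denoiser outputs. Projecting onto this span in line 6 plays the role of the optimal damping of [10]–[12]. Projecting off it in line 3 removes all memory terms of the Onsager correction. The thresholds $\ell_t$ discard degenerate steps, so that no invertibility assumption on $\Psi_t$ is needed.

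> **Algorithm 1: VAMP with an inexact solver**
>
> Fix $v_{\min}\in(0,v_x]$ and $\ell_t=\ell_04^{-t}$ with $\ell_0\in(0,1]$. Set $x_0=0$, $v_0=v_x$, $\mathcal X_0=\{0\}$. For $t=0,1,\dots$, while $v_t\ge v_{\min}$:
>
> *Block A*
>
> 1. Form $z_t$ and $W_t$ as in (2).
> 2. Obtain a vector $\mu_t$ and a scalar $\nu_t$ from the solver.
> 3. Set $s_t=P_{\mathcal X_t}^\perp A^T\mu_t$ and $\gamma_t=(\langle z_t,\mu_t\rangle-\nu_t)/v_t$. If $\gamma_t<\ell_t$, skip.
> 4. Set $\xi_t=x_t+s_t/\gamma_t$ and $\tau_t=|s_t|^2/\gamma_t^2-v_t$.
>
> *Block B*
>
> 5. Set $d_t=P_{\mathcal X_t}^\perp\big(g_B(\xi_t,\tau_t)-\hat\alpha_t\xi_t\big)$. If $|d_t|^2<\ell_t$, skip.
> 6. Accept $d_t$: set $\mathcal X_{t+1}=\mathcal X_t+\operatorname{span}\{d_t\}$, $x_{t+1}=P_{\mathcal X_{t+1}}\xi_t$ and $v_{t+1}=v_x-|x_{t+1}|^2$.
>
> To *skip* is to start iteration $t+1$ with $\mathcal X_t,x_t,v_t$ unchanged.

Since $P_{\mathcal X_t}\xi_t=x_t$, the sequence $v_t$ is nonincreasing. Block B may be defined arbitrarily when $\tau_t\le0$, which almost surely does not happen for large $N$.

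Call a quantity *available at iteration $t$* if it is a measurable function of $\Phi$, of $y$, of the results of the earlier iterations, and of $Ad_k$ for the accepted $d_k$ with $k<t$. A *solver* is any rule whose outputs $(\mu_t,\nu_t)$ are available and for which $|\mu_t|_{W_t}$ is bounded. It may be nonlinear or discontinuous. The only property we need from it is

$$\nu_t\approx v_w\langle\mu_t^*,\mu_t\rangle.\tag{8}$$

This condition concerns the SLE alone. Write $E_t=|\mu_t^*-\mu_t|_{W_t}^2$ for the error of the solver.

**Theorem 1.** *Let Assumptions 1–3 hold, and let (8) hold at all iterations before $t$. Then*

$$|q_t|^2\approx v_t,\qquad \langle z_t,\mu_t^*\rangle\approx\delta,\tag{9}$$

*and every bounded vector $u$ available at iteration $t$ satisfies*

$$\langle w,u\rangle\approx v_w\langle\mu_t^*,u\rangle.\tag{10}$$

*If (8) also holds at iteration $t$, then $\langle h_t,q_k\rangle\approx0$ for $k\le t+1$, and*

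$$\varphi(h_t)\approx\mathbb E\,\varphi(\sqrt\tau G)\big|_{\tau=\tau_t}\tag{11}$$

*for every pseudo-Lipschitz $\varphi$. Moreover,*

$$\Gamma_N(v_t)-\frac{E_t}{v_t}\;\lesssim\;\frac1{\tau_t+v_t}\;\lesssim\;\Gamma_N(v_t).\tag{12}$$

*Proof.* See Appendix A.

In this generality $v_t$ and $\tau_t$ need not have limits. The theorem says that the values computed by the algorithm are the true variances and that the denoiser sees a Gaussian channel. By (12), the gap to the SE of VAMP is controlled by $E_t$. For polynomial solvers the variances have a closed form.

**Corollary 1.** *Let Assumptions 1–3 hold and let $\|A\|$ be bounded.*

*(a) Suppose that (8) holds through iteration $t$ and that $\mu_t$ has the form (6), with bounded $x^{(k)}\in\mathcal X_t$ and polynomials of fixed degree with bounded coefficients. Then $\gamma_t\approx\sum_k\gamma^{(k)}$ and (7) holds.*

*(b) Let the solver run (4) for a fixed number $i$ of steps with any bounded available coefficients. For $t\ge1$, warm-start it as in [1]:*
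$$\mu_t^0=\mu_{t-1},\qquad p_t^0=z_t-W_t\mu_t^0+b_{t-1}^{i-1}p_{t-1}^{i-1}.$$
*Run (5) alongside it, starting for $t\ge1$ from*
$$\nu_t^0=\nu_{t-1},\qquad \eta_t^0=v_w(\delta-\langle z_t,\mu_t^0\rangle)+b_{t-1}^{i-1}\eta_{t-1}^{i-1}.$$
*Then $\nu_t=\nu_t^i$ satisfies (8) for all $t$.*

*Proof.* See Appendix B.

## IV. Correcting CG after any number of iterations

An ill-conditioned SLE or an adaptive stopping rule can make $i$ grow with $N$. The recursion (5) is then unreliable.

**Proposition 1.** *Let Assumptions 1–2 hold, let $\|A\|$ be bounded, and let $\Phi$ have $M$ distinct eigenvalues. At $t=0$, run zero-initialized CG for $i=i_N\le M$ steps, where $i_N/\sqrt N\to\infty$. Then the estimator (5) satisfies $|\nu^i-\langle w,\mu^i\rangle|\to\infty$ in probability.*

*Proof.* See Appendix B.

The cause is that (5) adds the small error $\langle z,\mu^*\rangle-\delta$ again at every step. To prevent this, Algorithm 2 tracks the *Euclidean* projection $\omega$ of $\mu^*$ onto the search space and clips each of its increments.

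> **Algorithm 2: CG with a clipped correction**
>
> Input: $z$, $W$, a subspace $\mathcal A$ and a vector $\omega^0\in\mathcal A$. Let $\mu^0$ minimize $|\mu|_W^2-2\langle z,\mu\rangle$ over $\mathcal A$. Set $R_{-1}=0$ and $p^{-1}=0$. For $j=0,1,\dots$:
>
> 1. Set $r^j=z-W\mu^j$. If $r^j=0$ or the stopping rule is met, output $\mu^j$, $\omega^j$ and $\nu=v_w\langle\omega^j,\mu^j\rangle$.
> 2. Set $R_j=R_{j-1}+|r^j|^{-2}$ and $\hat E^j=\min\big\{(\delta-\langle z,\mu^j\rangle)_+,\;(v_wR_j)^{-1}\big\}$.
> 3. Set $\omega^{j+1}=\omega^j+\hat E^jr^j/|r^j|^2$.
> 4. Let $p^j$ be the component of $r^j$ that is $W$-orthogonal to $\mathcal A$ and to $p^{j-1}$.
> 5. Set $\mu^{j+1}=\mu^j+\big(|r^j|^2/|p^j|_W^2\big)p^j$.

Lines 4–5 are the deflated CG of [14]. For ordinary CG, $(v_wR_j)^{-1}$ is the error bound of Meurant and Tichý [15]. Goujaud, Taylor and Dieuleveut [16] observed that a Euclidean projection of the minimizer of a quadratic can be computed when the optimal value is known. Here (9) supplies that value approximately, and the next lemma shows that clipping keeps its error from accumulating.

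**Lemma 1.** *Let $W\succeq v_wI$, $\mu^*=W^{-1}z$ and $\mathcal K^j=\mathcal A+\operatorname{span}\{r^0,\dots,r^{j-1}\}$. For every $j$, the vector $\mu^j$ is the $W$-orthogonal projection of $\mu^*$ onto $\mathcal K^j$, and*

$$|\omega^j-P_{\mathcal K^j}\mu^*|^2\le|\omega^0-P_{\mathcal A}\mu^*|^2+\frac2{v_w}\big|\langle z,\mu^*\rangle-\delta\big|.\tag{13}$$

*Proof.* See Appendix C.

Let $\mu_t,\omega_t,\mathcal K_t$ be the final values at outer-loop iteration $t$. The *zero initialization*, which is always used at $t=0$, is $\mathcal A=\{0\}$, $\omega^0=0$. The *warm start* is

$$\mathcal A=\operatorname{span}\{\mu_{t-1},\omega_{t-1}\},\qquad \omega^0=\omega_{t-1}.\tag{14}$$

**Theorem 2.** *Let Assumptions 1–3 hold. Use Algorithm 2 as the solver, with either initialization and any stopping rule based on available quantities. Then, for every $t$,*
$$\omega_t\approx P_{\mathcal K_t}\mu_t^*,\qquad E_t\approx\delta-\langle z_t,\mu_t\rangle,$$
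*and (8) holds. Hence all conclusions of Theorem 1 hold.*

*Proof.* See Appendix C.

The theorem applies to every sequence of matrices $B$ and of iteration counts between $0$ and $M$. Together with (12), it also gives a stopping certificate: the observable number $\delta-\langle z_t,\mu_t\rangle$ bounds the loss relative to exact VAMP.

The images of $\mu,\omega,p$ under $A^T$ and $\Phi$ are linear combinations of the images of the residuals. An outer-loop iteration with $i$ CG steps therefore costs at most $2i+1$ products with $A$ or $A^T$, and $O((i+t)N)$ further operations, besides the denoiser.

## V. Convergence of the warm-started algorithm

To state a rate we need a condition number, and to compare with VAMP we need its SE to exist.

**Assumption 4:** The eigenvalues of $\Phi$ lie in a fixed interval $[\lambda_-,\lambda_+]$ with $\lambda_-\ge0$. The functions $\Gamma_N,\alpha_N,\mathcal E_N$ converge pointwise on $(0,\infty)$, and their limits satisfy $\Gamma>0$ and $\alpha\ne1$ everywhere.

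The algorithm does not use $\lambda_\pm$. Put
$$\kappa=\frac{v_w+v_x\lambda_+}{v_w+v_x\lambda_-}.$$
Throughout this section the solver is Algorithm 2 with the warm start (14). It takes at least $i\ge1$ steps per outer-loop iteration, unless the residual vanishes first. Here $i$ is a fixed integer.

By (10), the change $\mu_t^*-\mu_{t-1}^*$ is asymptotically orthogonal to every bounded vector that the solver already has. This allows us to bound the total error of the solver over all iterations.

**Theorem 3.** *Under Assumptions 1–4, for every $T$,*

$$\sum_{t\le T}E_t\;\lesssim\;\frac{2\delta\sqrt\kappa}{i}\Big(1+\log\frac{v_x}{v_{\min}}\Big).\tag{15}$$

*Proof.* See Appendix D.

Now let $v_*\in[v_{\min},v_x]$ satisfy

$$F(v)<v\quad\text{for all }v\in(v_*,v_x],\tag{16}$$

and put $\tau_*=F_A(v_*)$. If $F$ is nondecreasing and $F(v_x)\le v_x$, then the limit of the SE of VAMP satisfies (16). It can serve as $v_*$ whenever $v_{\min}$ is chosen below it.

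Call an iteration *$\varepsilon$-accurate* if it reaches line 4 of Algorithm 1 and $\tau_t\le\tau_*+\varepsilon$. Let $n_T(\varepsilon)$ be the number of executed iterations $t\le T$ that are not $\varepsilon$-accurate.

**Theorem 4.** *Let Assumptions 1–4 and (16) hold. For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ such that, for every $T$, almost surely*

$$\limsup_{N\to\infty}n_T(\varepsilon)\le C_\varepsilon\Big(1+\frac{\sqrt\kappa}{i}\Big).\tag{17}$$

*If $v-F(v)\ge c_*(v-v_*)$ on $[v_*,v_x]$ for some $c_*>0$, then one can take $C_\varepsilon=C\log(2/\varepsilon)$.*

*Apart from $\varepsilon$, the constants depend only on $\delta,v_x,v_{\min}$, on the functions $\alpha,\mathcal E$, and on lower bounds for $\Gamma(v_x)$ and $v-F(v)$. They do not depend on $T$ or $i$, and have no other dependence on the spectrum.*

*Proof.* See Appendix E.

Given (16), the additional condition holds whenever $v_*$ is a fixed point with $F'(v_*)<1$. In that case, with $i=1$, an $\varepsilon$-accurate iteration occurs within $O(\sqrt\kappa\log(2/\varepsilon))$ products unless the loop exits earlier. The user can recognize this iteration because $\tau_t$ is computed. If $\mathcal E$ is nondecreasing, the denoised estimate then has limiting MSE at most $\mathcal E(\tau_*)+O(\varepsilon)$. If the loop exits, then $|q_t|^2\approx v_t<v_{\min}\le v_*$, so the message $x_t$ has already reached the variance $v_*$.

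## VI. Conclusions

The SE of upscaled VAMP requires neither a limiting spectrum nor a polynomial model of the solver. Its Onsager correction consists of a projection and one scalar, which CG can estimate after any number of steps. The same computation provides a warm start that reaches the accuracy of VAMP at an accelerated rate.

The results assume exact arithmetic and known $v_x,v_w$, and they take $N\to\infty$ before $t\to\infty$. The convergence theorem concerns Algorithms 1 and 2. We do not claim that the undamped algorithm of [1] converges, and we have not studied behavior in floating-point arithmetic.

## Appendix A

We prove Theorem 1. Write $\tilde u=V^Tu$, so that $z_t=w-B\tilde q_t$.

### Revealing the matrix

Since $\Phi=BB^T$ is deterministic, iteration $t$ uses $V$ at most twice. It reveals $A^T\mu_t=VB^T\mu_t$. If $d_t$ is accepted, we then reveal the whole vector $\tilde d_t$.

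Let $\mathcal F_t$ be generated by $y$, by any independent random numbers of the algorithm, and by the vectors revealed before iteration $t$. Available quantities are $\mathcal F_t$-measurable. Let $\mathcal F_t'$ also contain $A^T\mu_t$. These two $\sigma$-fields determine $V^T$ on
$$\mathcal V_t=\mathcal X_t+\operatorname{span}\{A^T\mu_k:k<t\},\qquad \mathcal V_t'=\mathcal V_t+\operatorname{span}\{A^T\mu_t\},$$
respectively. Put
$$\mathcal B_t=V^T\mathcal V_t,\qquad \mathcal B_t'=V^T\mathcal V_t'=\mathcal B_t+\operatorname{span}\{B^T\mu_t\}.$$
Both $\mathcal B_t$ and $\mathcal B_t'$ are $\mathcal F_t$-measurable. Let $\mathcal G_t,\mathcal G_t'$ be the larger $\sigma$-fields that also contain $w$ and $\tilde x$.

We use the standard conditioning property of the Haar law [4], [5]. Start from data independent of $V$, and suppose that adaptively chosen products with $V$ and $V^T$ have determined $V^T$ on a subspace $\mathcal V$. Then, conditionally, $V^T$ is a uniformly random isometry from $\mathcal V^\perp$ onto $(V^T\mathcal V)^\perp$.

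Write $\mathcal V+x$ for $\mathcal V+\operatorname{span}\{x\}$. Applying the property to $\mathcal G_t$ and, for accepted $d_t$, to $\mathcal G_t'$ gives

$$A^T\mu_t=P_{\mathcal V_t+x}A^T\mu_t+\sigma_t\hat G_t,\qquad \tilde d_t=V^TP_{\mathcal V_t'+x}d_t+\sigma_t'\hat G_t'.\tag{18}$$

Here $\sigma_t,\sigma_t'\ge0$. Each hatted vector is conditionally uniform on the sphere $|\cdot|=1$ of a subspace of bounded codimension.

Using independent auxiliary variables, write each hatted vector as the normalized projection of a standard Gaussian vector, and add these variables to the subsequent $\mathcal G$-fields. Then $\hat G_t\approx G_t$ and $\hat G_t'\approx G_t'$, where $G_t$ is independent of $\mathcal G_t$ and $G_t'$ is independent of $\mathcal G_t'$. If a step is absent or its coefficient $\sigma$ is zero, draw the Gaussian vector independently. Likewise $\tilde x\approx\sqrt{v_x}\,G_{-1}'$. All the vectors $G_k,G_k'$ and $w$ are mutually independent.

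### The induction hypotheses

Define
$$H_t=\frac I{v_t}+\frac{B^TB}{v_w},\qquad \Sigma_t=H_t^{-1},\qquad J_t=\frac{\tilde q_t}{v_t}+\frac{B^Tw}{v_w}.$$
We show that the following statements hold at the start of each executed iteration.

- **(H1)** The accepted $d_k$ are bounded, $P_{\mathcal X_t}q_t\approx0$, $|q_t|^2\approx v_t$, and $P_{\mathcal X_t}G_k\approx0$ for $k<t$.
- **(H2)** Every bounded $u\in\mathcal X_t+x$ satisfies $\tilde u\approx\sum_{k=-1}^{t-1}\beta_kG_k'$ with bounded random coefficients.
- **(H3)** $\sup\{|\langle b,\Sigma_tJ_t\rangle|:b\in\mathcal B_t,\ |b|_{\Sigma_t}\le1\}\approx0$.

They hold at $t=0$, where $q_0=-x$ and $\mathcal B_0=\{0\}$. We first derive two consequences.

**Lemma 2.** *Assume (H2). Let $Q(v)$, $v\in[v_{\min},v_x]$, be deterministic matrices that are bounded and Lipschitz in operator norm, uniformly in $N$. For any random $v$ in this interval and bounded $u,u'\in\mathcal X_t+x$, whenever the dimensions match,*
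$$\langle\tilde u,Q\tilde u'\rangle\approx\langle u,u'\rangle\operatorname{tr}Q,\qquad \langle w,Q\tilde u\rangle\approx0,\qquad \langle w,Qw\rangle\approx v_w\operatorname{tr}Q.$$

*Proof.* For fixed $v$, the normalized quadratic and bilinear forms in $w$ and the $G_k'$ concentrate exponentially around their means. The Borel–Cantelli lemma and a finite net give almost sure convergence uniformly in $v$. Expand $\tilde u$ and $\tilde u'$ by (H2). The choice $Q=I$ shows that $\sum_k\beta_k\beta_k'\approx\langle u,u'\rangle$. ∎

The lemma applies to $W^{-1}$, $W^{-1}B$, $B^TW^{-1}B$, $\Sigma$, $B\Sigma$, and to their transposes and products, *for every $B$*. Indeed, for $m\in\{0,\frac12,1\}$ the function $\lambda^m/(v_w+v\lambda)$ and its $v$-derivative are bounded uniformly in $\lambda\ge0$.

**Lemma 3.** *Assume (H1) and (H2). Let $(\mathcal F,\mathcal B)$ be $(\mathcal F_t,\mathcal B_t)$ or $(\mathcal F_t',\mathcal B_t')$. Then $\langle c,J_t\rangle\approx0$ for every $\mathcal F$-measurable $c\perp\mathcal B$ with bounded $|c|_{H_t}$. If (H3) holds with $\mathcal B$ in place of $\mathcal B_t$, the restriction $c\perp\mathcal B$ can be dropped.*

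*Proof.* By rescaling, assume $|c|_{H_t}\le1$. Put
$$\mathcal Z=\ker B\cap\mathcal B^\perp,\qquad n=\dim\mathcal Z,\qquad \mathcal R=(\mathcal B+\mathcal Z)^\perp.$$
Let $e_1=P_{\mathcal R}\tilde x$ and $e_2=P_{\mathcal Z}\tilde x$. Since $\tilde x_t\in\mathcal B$, we have $e_1=-P_{\mathcal R}\tilde q_t$ and $e_2=-P_{\mathcal Z}\tilde q_t$.

The vectors $B^T\mu_k$ are orthogonal to $\ker B$. Thus $\mathcal Z$ is the orthogonal complement, within $\ker B$, of the vectors $P_{\ker B}\tilde d_k$ for the accepted $d_k$ with $k<t$. In particular $n\ge N-M-t$. By Lemma 2 with $Q=P_{\ker B}$, these vectors have norms bounded below and are asymptotically orthogonal to each other and to $\tilde q_t$. Therefore

$$\|e_2\|^2/n\approx v_t.\tag{19}$$

We next find the exact conditional law of $(e_1,e_2)$. Consider a reference law under which $y$ is standard Gaussian and independent of $V$. Under this law, the conditioning property shows that $e_1+e_2$, given $\mathcal F$, is uniform on a sphere in $\mathcal B^\perp$. The Euclidean radius $\rho$ is $\mathcal F$-measurable. By (19) we may restrict to $\rho>0$.

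The true law of $(V,y)$ has a density with respect to the reference law. It equals a function of $y$ times $\exp(-\|y-B\tilde x\|^2/2v_w)$. By Bayes' formula, the true conditional density of $e_1$ on $\mathcal R$ is

$$\pi(e_1)\propto(\rho^2-\|e_1\|^2)_+^{n/2-1}\exp\Big(-\frac{\|\zeta-Be_1\|^2}{2v_w}\Big).\tag{20}$$

Here $\zeta=y-BP_{\mathcal B}\tilde x$ is $\mathcal F$-measurable and $\zeta-Be_1=w$. Given $\mathcal F$ and $e_1$, the vector $e_2$ is still uniform on a sphere in $\mathcal Z$.

Write $c=c_1+c_2$ with $c_1\in\mathcal R$ and $c_2\in\mathcal Z$. The two parts are $H_t$-orthogonal, so each has $H_t$-norm at most one. Concentration on the sphere gives
$$\langle c_2,J_t\rangle=-\langle c_2,e_2\rangle/v_t\approx0.$$

For $c_1\ne0$, take $a=\pm N^{-1/4}$. The ratio $\pi(e_1+ac_1)/\pi(e_1)$ has conditional mean at most one. By Markov's inequality and Borel–Cantelli, its logarithm is eventually at most $\sqrt N$ for both signs. By (20), this logarithm equals
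$$\frac{a\,w^TBc_1}{v_w}-\frac{a^2\|Bc_1\|^2}{2v_w}+\Big(\frac n2-1\Big)\log\Big(1-\frac{2a\,c_1^Te_1+a^2\|c_1\|^2}{\|e_2\|^2}\Big).$$
We have $\|Bc_1\|^2\le v_wN$, $\|c_1\|^2\le v_xN$ and $c_1^Te_1=-c_1^T\tilde q_t$. Using (19), the expression is $aN(\langle c_1,J_t\rangle+o(1))$. The two signs give $\langle c_1,J_t\rangle\approx0$.

For a general $c$, take its $H_t$-orthogonal decomposition along $\Sigma_t\mathcal B$. This gives $c=c'+\Sigma_tb$ with $b\in\mathcal B$, $c'\perp\mathcal B$ and $|c'|_{H_t},|b|_{\Sigma_t}\le1$. The first part of the proof applies to $c'$, and (H3) applies to $b$. ∎

### Block A

Assume (H1)–(H3). Lemma 2 gives
$$\langle z_t,W_t^{-1}z_t\rangle\approx\operatorname{tr}[W_t^{-1}(v_wI+v_t\Phi)]\approx\delta,$$
which together with (H1) proves (9).

For a bounded available $u$, let $c=B^TW_t^{-1}u$. Using $B\tilde q_t=w-z_t$, we compute
$$|c|_{H_t}^2=\frac{\langle u,\Phi W_t^{-1}u\rangle}{v_wv_t}\le\frac{|u|^2}{v_wv_t^2},\qquad \langle c,J_t\rangle=\frac{\langle w,u\rangle-v_w\langle\mu_t^*,u\rangle}{v_wv_t}.$$
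Lemma 3 now proves (10).

Suppose that (8) holds at iteration $t$. Both $\mu_t$ and $A^T\mu_t$ are bounded, because $|\mu_t|_{W_t}$ is bounded. By (8) and (10),
$$\gamma_t\approx\langle z_t-w,\mu_t\rangle/v_t=-\langle q_t,A^T\mu_t\rangle/v_t.$$
The space $\mathcal V_t+x$ is spanned by $q_t$, the accepted $d_k$, and those $\hat G_k$ with $\sigma_k>0$, where $k<t$. By (H1) and $\langle x,G_k\rangle\approx0$, these vectors are asymptotically orthogonal, and their norms are bounded below. Hence (18) gives $s_t\approx-\gamma_tq_t+\sum_{k\le t}\beta_kG_k$ with bounded coefficients.

By independence, $P_{\mathcal X_t+x}G_t\approx0$. If line 4 is reached, then $\gamma_t\ge\ell_t$, and after rescaling the coefficients we obtain

$$h_t\approx\sum_{k\le t}\beta_kG_k,\qquad \tau_t\approx\sum_{k\le t}\beta_k^2.\tag{21}$$

For deterministic coefficients, Gaussian concentration gives $\varphi(\sum_k\beta_kG_k)\approx\mathbb E\varphi(\sum_k\beta_kG_k)$. A finite net makes this uniform over every compact set of coefficients. It therefore applies to the random coefficients in (21), which proves (11).

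Let $s_t^*=A^T\mu_t^*$. Lemma 2 and (H1) give $|s_t^*|^2\approx\Gamma_N(v_t)$ and $P_{\mathcal X_t}s_t^*\approx0$. Using (8) and $z_t-v_w\mu_t^*=v_t\Phi\mu_t^*$, we obtain

$$\gamma_t\approx\langle s_t^*,s_t\rangle,\qquad |s_t^*-s_t|^2\lesssim|A^T(\mu_t^*-\mu_t)|^2\le E_t/v_t.\tag{22}$$

This holds whether or not line 4 is reached. If it is reached, then $|s_t|$ is bounded below and
$$\frac1{\tau_t+v_t}=\frac{\gamma_t^2}{|s_t|^2}\approx|s_t^*|^2-\min_{a\in\mathbb R}|s_t^*-as_t|^2.$$
This proves (12). Since $v\Gamma_N(v)\le M/N$, it also gives $\tau_t\gtrsim v_{\min}(1-\delta)/\delta$. So $\tau_t$ eventually stays in a compact subset of $(0,\infty)$.

### Block B

Apply the same uniform concentration to $\langle G_k,g_B(x+\sum_l\beta_lG_l,\sum_l\beta_l^2)\rangle$, whose mean is found by Gaussian regression. With (21), this gives
$$\langle G_k,g_B(\xi_t,\tau_t)\rangle\approx\beta_k\alpha_N(\tau_t)\approx\hat\alpha_t\langle G_k,\xi_t\rangle,\qquad k\le t.$$
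Thus $d_t$ is bounded and $\langle G_k,d_t\rangle\approx0$ for $k\le t$.

After a skip, (H1) and (H2) carry over to $t+1$. Suppose instead that $d_t$ is accepted. Since $|d_t|^2\ge\ell_t$, we have $P_{\mathcal X_{t+1}}G_k\approx0$ for $k\le t$, and so $x_{t+1}\approx P_{\mathcal X_{t+1}}x$. This proves (H1) at $t+1$, even if the loop then exits. In both cases it follows that $\langle h_t,q_k\rangle\approx0$ for $k\le t+1$.

Suppose further that $v_{t+1}\ge v_{\min}$. The second relation in (18) becomes

$$\tilde d_t\approx\frac{\langle d_t,q_t\rangle}{v_t}\tilde q_t+\sigma_t'G_t',\qquad \sigma_t'^2\approx|d_t|^2-\frac{\langle d_t,q_t\rangle^2}{v_t}\approx|d_t|^2\frac{v_{t+1}}{v_t}.\tag{23}$$

In particular $\sigma_t'$ is bounded below. A bounded vector in $\mathcal X_{t+1}+x$ has bounded coordinates with respect to $q_{t+1}$ and the accepted $d_k$. So (23) proves (H2) at $t+1$.

### Propagation of (H3)

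The space $\mathcal B_t'$ is $\mathcal F_t$-measurable and has bounded dimension. Apply Lemma 3 with $\mathcal F_t$ to $c=\Sigma_tb$, where $b$ runs over a $\Sigma_t$-orthonormal basis of $\mathcal B_t'$. This proves (H3) with $\mathcal B_t'$ in place of $\mathcal B_t$. After a skip, nothing more is needed. It also follows that the unrestricted form of Lemma 3 holds for $\mathcal F_t'$.

Let $d_t$ be accepted and let $v_{t+1}\ge v_{\min}$. The difference $q_{t+1}-q_t$ is a bounded multiple of $d_t$, and $\langle q_{t+1},q_t\rangle\approx v_{t+1}$. Hence (23) gives, for a bounded scalar $\beta$,
$$\frac{\tilde q_{t+1}}{v_{t+1}}\approx\frac{\tilde q_t}{v_t}+\beta G_t',\qquad\text{that is,}\qquad J_{t+1}\approx J_t+\beta G_t'.$$

Let $b$ run over a $\Sigma_{t+1}$-orthonormal basis of $\mathcal B_t'$, and put $c=\Sigma_{t+1}b$. This vector is $\mathcal F_t'$-measurable, and $|c|_{H_t}\le|c|_{H_{t+1}}=1$. Lemma 3 gives $\langle c,J_t\rangle\approx0$, and independence gives $\langle c,G_t'\rangle\approx0$. Therefore $\langle b,\Sigma_{t+1}J_{t+1}\rangle\approx0$.

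The remaining generator of $\mathcal B_{t+1}$ is $\tilde d_t$. Since $\langle d_t,q_{t+1}\rangle\approx0$, Lemma 2 gives $\langle\tilde d_t,\Sigma_{t+1}J_{t+1}\rangle\approx0$.

Finally, $G_t'$ is independent of $\Sigma_{t+1}$ and of the space $\mathcal B_t'+\operatorname{span}\{\tilde q_t\}$, which has bounded dimension. The squared $\Sigma_{t+1}$-distance of $G_t'$ from this space is therefore asymptotically $\operatorname{tr}\Sigma_{t+1}\ge(1-M/N)v_{\min}$. By (23), the $\Sigma_{t+1}$-distance of $\tilde d_t$ from $\mathcal B_t'$ is bounded below. Orthonormalizing $\tilde d_t$ against $\mathcal B_t'$ thus involves only bounded coefficients. This proves (H3) at $t+1$ and completes the induction. ∎

## Appendix B

### Proving Corollary 1

(a) Let $q^{(k)}=x^{(k)}-x$. Apply Lemma 2 to each monomial in (6). For bounded $u\in\mathcal X_t+x$ we obtain
$$\langle u,A^T\mu_t\rangle\approx-\sum_k\gamma^{(k)}\langle u,q^{(k)}\rangle,$$
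and also
$$|A^T\mu_t|^2\approx\sum_{k,l}\operatorname{tr}[\Phi Q_kQ_l(v_wI+\psi_{kl}\Phi)].$$
By (H1), $\langle q_t,q^{(k)}\rangle\approx v_t$, so the choice $u=q_t$ gives $\gamma_t\approx\sum_k\gamma^{(k)}$. Moreover,
$$P_{\mathcal X_t+x}A^T\mu_t\approx-\sum_k\gamma^{(k)}q^{(k)},\qquad \gamma_th_t=\gamma_tq_t+s_t\approx P_{\mathcal X_t+x}^\perp A^T\mu_t.$$
Pythagoras' theorem gives (7).

(b) We use induction on $t$. All vectors in (4) are bounded. By (9) and (10),
$$\langle w,z_t-W_t\mu_t^j\rangle\approx v_w(\delta-\langle z_t,\mu_t^j\rangle).$$
Taking inner products with $w$ in (4) and in its initialization shows that $\eta_t^j\approx\langle w,p_t^j\rangle$ and $\nu_t^j\approx\langle w,\mu_t^j\rangle$. One more application of (10) gives (8). ∎

### Proving Proposition 1

Almost surely $z=y$ has a nonzero component along each eigenvector of $W=W_0$, so CG does not terminate before step $M$.

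Let $\Delta=\langle z,\mu^*\rangle-\delta$. The numbers $v_w\langle\mu^*,p^j\rangle$ obey the recursion for $\eta^j$ with $\delta+\Delta$ in place of $\delta$. Hence
$$v_w\langle\mu^*,p^j\rangle-\eta^j=v_w\Delta k_j,\qquad k_0=1,\quad k_{j+1}=1+b^jk_j\ge1.$$
Since $|p^j|_W\le|r^j|_W$, we have $a^j\ge1/\|W\|$. Therefore
$$|\nu^i-v_w\langle\mu^*,\mu^i\rangle|\ge v_w\,i\,|\Delta|/\|W\|.$$
Both $\langle\mu^*,\mu^i\rangle$ and $\langle w,\mu^i\rangle$ are bounded. It remains to show that $i|\Delta|\to\infty$ in probability.

Given $V$, the quantity $z^TW^{-1}z$ is a sum of $M$ independent terms $(w_k+m_k)^2/\lambda_k(W)$, with $w_k\sim\mathcal N(0,v_w)$ and fixed $m_k$. Since $\|W\|$ is bounded, there is a constant $l_0>0$ such that each term lies in any given interval of length $l_0$ with probability at most $1/2$.

For such a sum, the Kolmogorov–Rogozin inequality [18] bounds the probability of any interval of length $l\ge l_0$ by $Cl/(l_0\sqrt M)$. Thus, for every fixed $K$,
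$$\mathbb P(i|\Delta|\le K)\le C'(1+KN/i)/\sqrt M\to0.\qquad∎$$

## Appendix C

### Proving Lemma 1

Assume inductively that $\mu^j$ is the $W$-orthogonal projection of $\mu^*$ onto $\mathcal K^j$, and that $\mathcal A,p^0,\dots,p^{j-1}$ are $W$-orthogonal and span $\mathcal K^j$. Then $r^j\perp\mathcal K^j$.

For $l\le j-2$, the vector $Wp^l$ is a multiple of $r^l-r^{l+1}\in\mathcal K^j$, so $r^j$ is $W$-orthogonal to $p^l$. Hence $p^j$ is $W$-orthogonal to all of $\mathcal K^j$. Since $\langle p^j,r^j\rangle=|r^j|^2$, line 5 gives the projection onto $\mathcal K^{j+1}$. This proves the first claim and shows that the residuals are mutually orthogonal.

Let $e^j=\mu^*-\mu^j$ and $E^j=|e^j|_W^2$. Then

$$E^j=\langle\mu^*,r^j\rangle=\langle z,\mu^*\rangle-\langle z,\mu^j\rangle,\qquad P_{\mathcal K^{j+1}}\mu^*=P_{\mathcal K^j}\mu^*+\frac{E^jr^j}{|r^j|^2}.\tag{24}$$

For $l\le j$ we have $r^l-r^j\in W\mathcal K^j$, so $\langle e^j,r^l\rangle=E^j$. Bessel's inequality gives
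$$(E^j)^2R_j\le|e^j|^2\le E^j/v_w.$$
Thus $E^j$ lies in $[0,(v_wR_j)^{-1}]$.

Put $\Delta=\langle z,\mu^*\rangle-\delta$. The number $\hat E^j$ is the point of this interval nearest to $E^j-\Delta$. Consequently
$$|\hat E^j-E^j|\le\min\{|\Delta|,(v_wR_j)^{-1}\}.$$
By (24) and orthogonality, the left side of (13) exceeds $|\omega^0-P_{\mathcal A}\mu^*|^2$ by exactly
$$\sum_{l<j}(\hat E^l-E^l)^2(R_l-R_{l-1})\le\int_0^\infty\min\Big\{|\Delta|,\frac1{v_wR}\Big\}^2dR=\frac{2|\Delta|}{v_w}.$$
The inequality holds because the integrand is nonincreasing. ∎

### Proving Theorem 2

Assume the theorem before iteration $t$. Then (9) and (10) hold at iteration $t$; their proofs do not use $\mu_t$. By Lemma 1, $|\mu_t|_{W_t}^2\le\langle z_t,\mu_t^*\rangle$ is bounded.

We claim that $\omega^0\approx P_{\mathcal A}\mu_t^*$. This is trivial for the zero initialization. For the warm start, $\omega_{t-1}\in\mathcal A\subset\mathcal K_{t-1}$, so the induction hypothesis gives $\omega^0\approx P_{\mathcal A}\mu_{t-1}^*$. Subtracting (10) at iterations $t$ and $t-1$ gives

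$$\langle\mu_t^*-\mu_{t-1}^*,u\rangle\approx0\quad\text{for every bounded }u\text{ available at iteration }t-1.\tag{25}$$

Apply (25) to an orthonormal basis of $\mathcal A$, which has at most two elements. The claim follows.

Now (13) and (9) give $\omega_t\approx P_{\mathcal K_t}\mu_t^*$, whatever the number of steps. Since $\mu_t\in\mathcal K_t$ is bounded, (8) follows. The formula for $E_t$ follows from (24) and (9). ∎

## Appendix D

We prove Theorem 3 using the potential of Karimi and Vavasis [17]. Its one-step contraction for a fixed SLE is theirs, and we include a short derivation.

Let $m_t=v_w+v_t\lambda_-$. Since $v_t\le v_x$, we have $m_tI\preceq W_t\preceq\kappa m_tI$. Within iteration $t$ put
$$\Pi^j=E^j+m_t|P_{\mathcal K^j}^\perp\mu_t^*|^2.$$
Then $E^j\le\Pi^j\le2E^j$.

Comparing $\mu^{j+1}$ with $\mu^j+r^j/(\kappa m_t)$ gives $E^j-E^{j+1}\ge|r^j|^2/(\kappa m_t)$. Combining this with (24),
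$$\Pi^j-\Pi^{j+1}\ge\frac{|r^j|^2}{\kappa m_t}+\frac{m_t(E^j)^2}{|r^j|^2}\ge\frac{2E^j}{\sqrt\kappa}\ge\frac{\Pi^j}{\sqrt\kappa}.$$
The final value $\Pi_t$ therefore satisfies $\Pi_t\le\varrho\,\Pi^0$, where $\varrho=(1-\kappa^{-1/2})^i$. This also holds if the residual vanishes early, since then $\Pi_t=0$. At $t=0$, (9) gives $\Pi_0\lesssim2\delta\varrho$.

It remains to bound the effect of changing the SLE. For $t\ge1$, the warm start (14) gives
$$\Pi^0\le|\mu_t^*-\mu_{t-1}|_{W_t}^2+m_t|\mu_t^*-\omega_{t-1}|^2.$$
Let $f=\mu_t^*-\mu_{t-1}^*$. Since $\|\Phi\|$ is bounded, (25) applies to both $u$ and $\Phi u$. So $\langle f,u\rangle\approx0$ and $\langle f,W_tu\rangle\approx0$ for every bounded $u$ available at iteration $t-1$.

Substitute $\mu_t^*=\mu_{t-1}^*+f$ in the bound for $\Pi^0$. The cross terms vanish in the limit. Using Theorem 2, $W_t\preceq W_{t-1}$ and $m_t\le m_{t-1}$, we obtain
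$$\Pi^0\lesssim\Pi_{t-1}+2|f|_{W_t}^2.$$
The same orthogonality, together with (9) and $W_t\succeq(v_t/v_{t-1})W_{t-1}$, gives
$$|f|_{W_t}^2\approx|\mu_t^*|_{W_t}^2-|\mu_{t-1}^*|_{W_t}^2\lesssim\delta\Big(1-\frac{v_t}{v_{t-1}}\Big).$$
Hence

$$\Pi_t\lesssim\varrho\Big(\Pi_{t-1}+2\delta\Big(1-\frac{v_t}{v_{t-1}}\Big)\Big).\tag{26}$$

Sum (26) over $t$ and use $1-a\le\log(1/a)$. Since $E_t\le\Pi_t$ and $\varrho/(1-\varrho)\le\sqrt\kappa/i$, we obtain (15). ∎

## Appendix E

We prove Theorem 4. Below, $c$ and $C$ denote positive constants with the dependence stated there.

By Assumption 3 and the definition of $\Gamma_N$, the functions $\Gamma_N,\alpha_N,\mathcal E_N$ are Lipschitz on compact subsets of $(0,\infty)$, uniformly in $N$. They therefore converge locally uniformly, and $F_B$ is locally Lipschitz. The Cauchy–Schwarz inequality and $\lambda/(v_w+v\lambda)\le1/v$ give
$$(N/M)\Gamma_N^2\le-\Gamma_N'\le\Gamma_N/v.$$
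Thus, for $v_{\min}\le v\le v'\le v_x$,

$$\frac{1-\delta}{\delta}(v'-v)\le F_A(v')-F_A(v)\le C(v'-v).\tag{27}$$

Fix $T$, $\varepsilon$ and a realization on which the preceding almost sure statements hold. Take a subsequence attaining the limit superior in (17). Refine it so that all relevant scalars converge and the pattern of executed, skipped and accurate iterations is constant. From now on we work with the limits.

Define
$$\bar\Pi_t=\Pi_t+2^{-t},\qquad S_t=\bar\Pi_t+v_t-v_{t+1},\qquad \theta=\frac1{2+\sqrt\kappa/i}.$$

### One outer-loop iteration

We claim that

$$v_t-F(v_t)\le CS_t,\tag{28}$$

and that every iteration which is not $\varepsilon$-accurate satisfies

$$\varepsilon\le F_A(v_t)-F_A(v_*)+C\bar\Pi_t.\tag{29}$$

Let $c_1=\frac14\Gamma(v_x)\min\{1,v_{\min}\}$. If $\bar\Pi_t>c_1$, both claims hold for large enough $C$.

Otherwise $E_t/v_t\le\Gamma(v_t)/4$ and $\ell_t\le\Gamma(v_t)/4$. By (22), $\gamma_t\ge\Gamma(v_t)/2$, so line 4 is reached. By (12),
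$$F_A(v_t)\le\tau_t\le F_A(v_t)+CE_t,$$
which proves (29).

By (21) and uniform concentration, the vector $(g_B(\xi_t,\tau_t)-\hat\alpha_t\xi_t)/(1-\hat\alpha_t)$ has limiting squared distance $F_B(\tau_t)$ from $x$. Its distance from $\mathcal X_{t+1}$ is at most $C\sqrt{\ell_t}$, whether or not $d_t$ is accepted. By (H1), $\sqrt{v_{t+1}}$ is the limiting distance of $x$ from $\mathcal X_{t+1}$. Therefore
$$v_{t+1}\le\big(\sqrt{F_B(\tau_t)}+C2^{-t}\big)^2\le F(v_t)+C\bar\Pi_t,$$
which proves (28).

### Counting the inaccurate iterations

Let $D=2/v_{\min}$. Since $\max\{\varrho,\frac12\}\le1-\theta$, inequality (26) gives
$$\bar\Pi_{t+1}\le(1-\theta)\bar\Pi_t+D(v_t-v_{t+1}).$$
Put $L_t=\bar\Pi_t+2D(v_t-v_*)$. Since $\Pi_t\le2\delta$, we have $|L_t|\le C$. Moreover,

$$L_t-L_{t+1}\ge\theta\bar\Pi_t+D(v_t-v_{t+1})\ge c\,\theta S_t\ge0.\tag{30}$$

This holds at every executed iteration except the last one considered, which adds at most one to the count.

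Consider an iteration that is not $\varepsilon$-accurate. By (27) and (29), either $\bar\Pi_t\ge c\varepsilon$ or $v_t\ge v_*+c\varepsilon$. In the second case, (16), compactness and (28) bound $S_t$ from below. In both cases $S_t\ge c_\varepsilon$ for a constant $c_\varepsilon>0$. Summing (30) proves (17).

Now assume $v-F(v)\ge c_*(v-v_*)$ on $[v_*,v_x]$, and consider such an iteration again.

- If $v_t\ge v_*$, then (28) gives $v_t-v_*\le CS_t$. With (27) and (29), this gives $\varepsilon\le CS_t$.
- If $v_t<v_*$, then (27) and (29) give $\varepsilon+|v_t-v_*|\le C\bar\Pi_t$.

In both cases $\varepsilon+|L_t|\le CS_t$. By (30),
$$L_t-L_{t+1}\ge c\,\theta(\varepsilon+|L_t|),$$
where we may take $c\le1$.

Define $\Lambda(L)=\int_0^L(\varepsilon+|u|)^{-1}du$. By (30), $\Lambda(L_t)$ never increases. By the last inequality, it falls by at least $c\theta/2$ at each inaccurate iteration. Its total range is at most $2\log(1+C/\varepsilon)$. Hence
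$$n_T(\varepsilon)\le1+C\theta^{-1}\log(2/\varepsilon),$$
which completes the proof. ∎
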